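# Optimal Rademacher Complexity Penalties for Conditional Embedding Networks with One Hidden Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional embedding network fits a ridge regressor on learned neural features. Hsu, Nock and Ramos train it by penalizing $r$, the norm of the regressor times the largest norm of a feature vector. Their risk bound multiplies $r$ by $4e$, and they suggest that a smaller multiplier may be valid. We determine the order of the smallest one for one hidden ReLU layer with unrestricted weights. For width $p\ge3$, $n\ge d$ examples and the worst bounded domain in $\mathbb R^d$, the sharp penalty is $r\sqrt{U/n}$. Here $U$ has order $1$ for $d=1$, order $\log\log\min\{p,n\}$ for $d=2,3$, and order $d\log(e\min\{p,n/d\})$ for $d\ge4$. On the unit cube, $U=O(d\log(ed))$ at every width, which is sharp for unrestricted width and $n\ge2^d$. The lower bounds hold with constant probability, for two classes, and for networks fitted by ridge regression.

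## 1 Introduction

Conditional mean embeddings with categorical targets estimate class probabilities by kernel ridge regression. When the kernel is an inner product of neural features, every hidden weight becomes a hyperparameter. Hsu et al. (2018) learn these weights by minimizing the training loss plus $4e\,r$. Having observed better results with a smaller multiplier, they suggest that a tighter risk bound may exist.

The penalty $r$ differs from the usual norms for neural networks. It does not bound the hidden weights. It bounds only the total squared activation at each input, so units that fire in different places do not compete with each other. The expressiveness of the network therefore depends on how many different packings of the domain by halfspaces are available.

How small can the multiplier be? We answer this question, up to constants, for one hidden ReLU layer. In particular, we:

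1. prove risk bounds in which the penalty is $r\sqrt{U/n}$, with $U$ as in the abstract and no dependence on the number of classes;
2. construct, in every dimension, a domain and a distribution on which fitted networks attain these bounds, so that the price of width is absent on the line, doubly logarithmic in dimensions two and three, and logarithmic from dimension four;
3. show that on the unit cube, to which Hsu et al. scale their UCI data, the best multiplier of the form $C_d/\sqrt n$ that is valid for all widths and sample sizes has $C_d$ of order $\sqrt{d\log d}$ for large $d$.

An elementary example shows that with two hidden layers of unrestricted width the multiplier cannot tend to zero.

## 2 Background and Related Work

### 2.1 Conditional Embedding Networks

Let $\mathcal X\subset\mathbb R^d$ be bounded and let $P$ be a distribution on $\mathcal X\times\{1,\dots,m\}$. Let $\hat P$ be the empirical distribution of $n$ independent draws. We also write $P$ and $\hat P$ for the corresponding expectations. The letters $c,C$ denote positive absolute constants that may change between occurrences.

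A *unit* is the positive part of an affine function. A *feature map of width $p$* is a vector $\varphi=(h_j)_j$ of at most $p$ units, and $p=\infty$ allows any finite number. A network is a function $f=W^T\varphi$ with values in $\mathbb R^m$, and its complexity is
$$r=\alpha(\varphi)\,\|W\|_F,\qquad \alpha(\varphi)=\sup_{x\in\mathcal X}\|\varphi(x)\|.$$
Since $\|\varphi\|^2$ is convex, $\mathcal X$ and its convex hull give the same $\alpha$. The *fitted* network, or conditional embedding network (CEN), with hyperparameters $(\varphi,\lambda)$ has
$$W=\big(\hat P[\varphi\varphi^T]+\lambda I\big)^{-1}\hat P[\varphi\,e_Y^T].$$

Let $\ell(t)=-\log\min\{\max\{t,e^{-1}\},1\}$ and $\operatorname{gap}(f)=(P-\hat P)\,\ell(f_Y(X))$. Theorem 4 of Hsu et al. is strongest as its clipping level tends to $e^{-1}$. Applied to the training sample, as in their learning objective, it then states that with probability $1-\beta$ every CEN satisfies
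$$\operatorname{gap}(f)\le\tau\,r+\sqrt{\tfrac8n\log\tfrac2\beta}\tag{1}$$
with $\tau=4e$.

### 2.2 Complexity of Learned Kernels and Networks

General bounds for learned kernels use the pseudodimension of the kernel family (Srebro and Ben-David, 2006; Ying and Campbell, 2009), which here grows with the width. Bounds for convex combinations of kernels (Cortes et al., 2010) correspond to controlling $\sum_j\sup_x h_j(x)^2$. This can be $p$ times larger than $\alpha^2=\sup_x\sum_jh_j(x)^2$. The standard width-independent bounds for networks (Neyshabur et al., 2015; Bach, 2017) require norms of the hidden weights.

The closest result we know is that of Arora et al. (2021). They bound the Rademacher complexity of networks $\sum_jc_jh_j$ in terms of $\sum_j|c_j|\,\|h_j\|_{L^2(P)}$, which is at most $r$. They assume that every ReLU retains a fixed fraction of the second moment of its input. This excludes the localized units that drive our lower bounds. We make no distributional assumption.

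### 2.3 Geometric Set Systems

A change between dimensions three and four is known for $\epsilon$-nets of halfspaces (Pach and Tardos, 2013) and for the VC dimension of unions of halfspaces (Csikós et al., 2019). Our example in $\mathbb R^4$ uses the dyadic rectangles of Pach and Tardos and their lifting to halfspaces. We add a routing argument that makes the selected halfspaces disjoint on the data. Our planar example adapts the $n\log\log n$ growth of the square variation of a random walk (Qian, 1998; Lewko and Lewko, 2015). The matching upper bound uses the shallow cuttings of Matoušek (1992).

## 3 Rademacher Complexity Bounds for One Hidden Layer

Assume $n\ge d$ and $3\le p\le\infty$, and define
$$U=\begin{cases}1,&d=1,\\ \log\log(16\min\{p,n\}),&d=2,3,\\ d\log(e\min\{p,n/d\}),&d\ge4,\end{cases}\qquad\quad U_\square=d\log(e\min\{d,p,n/d\}).$$
For points $x_1,\dots,x_k\in\mathcal X$ and independent uniform signs $\sigma_i$, put
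$$S(\sigma)=\sup\Big\{\Big\|\sum_i\sigma_i\varphi(x_i)\Big\|:\ \varphi\text{ has width }p,\ \alpha(\varphi)\le1\Big\}.$$

**Theorem 1 (CEN Rademacher Complexity Bound).** *For any $k\le n$ points of $\mathcal X$, we have $\mathbb ES^2\le CkU$. If $\mathcal X=[0,1]^d$, then also $\mathbb ES^2\le CkU_\square$.*

Proofs of all theorems are in the appendices. By Cauchy–Schwarz, Theorem 1 replaces the bound $2\alpha\rho$ in Theorem 2 of Hsu et al. by $C\alpha\rho\sqrt{U/n}$ for these networks. The case $d\ge4$ on general domains uses standard arguments, while the cases $d=2,3$ and the cube use geometry.

**Theorem 2 (CEN Expected Risk Bound).** *For any $P$ and any number of classes, with probability at least $1-\beta$, every network with one hidden layer of width $p$, fitted or not, satisfies*
$$\operatorname{gap}(f)\le C\,r\sqrt{\frac Un}+\sqrt{\frac{\log(1/\beta)}{2n}}.$$
*If $\mathcal X=[0,1]^d$, the same holds with $U_\square$ in place of $U$.*

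## 4 Lower Bounds for Fitted Networks

A lower bound over all matrices $W$ would not limit (1), because a CEN cannot choose $W$ freely. The next theorem concerns the ridge solution itself.

**Theorem 3 (CEN Expected Risk Lower Bound).** *For every $d\ge1$, $n\ge d$ and $3\le p\le\infty$, there are a finite set $\mathcal X\subset\mathbb R^d$ and a distribution with two classes such that, with probability at least $c$, some CEN with one hidden layer of width $p$ has*
$$r\le C\qquad\text{and}\qquad\operatorname{gap}(f)\ge c\sqrt{U/n}.$$
*The same holds for $\mathcal X=[0,1]^d$, with $U_\square$ in place of $U$, if either $p=3$, or $p=\infty$ and $n\ge2^d$.*

Take $\beta$ in (1) to be a small constant. Every multiplier that is valid for all domains and distributions then satisfies $\tau\ge(c\sqrt U-C)/\sqrt n$, while $\tau=C\sqrt{U/n}$ is valid by Theorem 2. The same reasoning applies on the cube.

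### 4.1 Extensions

*Supremum over the training inputs.* It is tempting to compute $\alpha$ as a maximum over the training set. The finite sets in Theorem 3 can be scaled into the unit cube. For $d\ge4$, this shortcut therefore forfeits the bound $U_\square$, and the dependence on $\log p$ returns.

*Two hidden layers.* A second hidden layer removes all decay in $n$.

**Proposition 4 (Two Hidden Layers).** *For every feature map, of any depth, $\operatorname{gap}(f)\le r$. For hidden ReLU layers of widths $3n$ and $1$ on $[0,1]$, there is a distribution for which the supremum of the gap over CENs with $r\le1$ is almost surely $1$.*

*Proof.* Since $f_y\le r$ and $\ell\le1$ is nonincreasing, the gap is at most $1-\ell(r)\le r$.

For the second claim, let $X$ be uniform and $Y=1$. Let the single feature be a sum of disjoint narrow hats of height one at the training inputs. Then $r=1/(1+\lambda)$, the training loss is at most $\log(1+\lambda)$, and the loss outside the hats is $1$. Let $\lambda$ and the widths of the hats tend to zero. ∎

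## 5 Examples

Theorem 3 rests on three constructions, which we outline here and verify in Appendix C.

*A parabola.* Units cut out intervals of the points $(t,t^2)$. Each point lies in logarithmically many dyadic intervals, and one of them typically has an unusually large sum of signs. The maximal such intervals are disjoint, which gives the factor $\log\log p$.

*A butterfly.* The vertices of a butterfly graph can be placed in $\mathbb R^4$ so that units cut out its paths from inputs to outputs. Setting the switches greedily gives about $p$ disjoint paths of length about $\log p$, with a constant average bias in their signs. Using $\lfloor d/4\rfloor$ copies gives $d\log p$.

*The cube.* Each vertex is the peak of $e^{cd\log d}$ nearly orthogonal units. Choosing among them by a softmax gains the factor $d\log d$ while keeping the total activation balanced over all vertices.

## 6 Conclusion and Future Work

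The complexity measure of Hsu et al. controls a ReLU layer of any width, and its sharp multiplier depends on the geometry of the domain. Our lower bounds concern inequalities that hold uniformly over hyperparameters. They do not show that the minimizer of a particular objective has a large gap. On the cube, outside the two cases in Theorem 3, our upper and lower bounds differ by a factor of order at most $\sqrt{\log(ed)}$. Closing that gap and treating the Euclidean ball remain open.

## A Learning Theoretic Bounds

We use symmetrization, contraction, Dudley's bound, the Kahane–Khintchine inequality, and the sub-Gaussian concentration of convex Lipschitz functions of signs (Ledoux and Talagrand, 1991). We also use four further published results.

- **(F1)** A class with VC-subgraph index $V$ and envelope $F$ has an $L^2$ cover of radius $\epsilon\|F\|$ and size at most $(C/\epsilon)^{CV}$, for $0<\epsilon<1$ (van der Vaart and Wellner, 1996, Theorem 2.6.7).
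- **(F2)** Given $n$ points in general position in $\mathbb R^3$ and $m\ge1$, there are at most $C\lceil n/m\rceil$ subsets, each of size at most $Cm$, with the following property. If a halfspace contains at most $m$ of the points, then those points all lie in one of the subsets. This is the dual form of the shallow cutting lemma (Matoušek, 1992).
- **(F3)** A finite set in $\mathbb R^3$ has a subset of size at most $C\epsilon^{-1}\log(e/\epsilon)$ that meets every halfspace containing at least an $\epsilon$ fraction of the set (Haussler and Welzl, 1987).
- **(F4)** If $t_1,\dots,t_M$ have mutual Euclidean distances at least $1$ and $\|t_j\|_\infty\le b$, then $\mathbb E\max_j\langle\sigma,t_j\rangle\ge c\min\{\sqrt{\log M},1/b\}$ (Talagrand, 2014, Sudakov minoration for Bernoulli processes).

For Theorem 1 it suffices to treat $k=n$. Indeed, $U$ and $U_\square$ are nondecreasing in $n$, and $S^2\le k^2\le kd$ when $k<d$.

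We identify a unit with its vector of values on the points. If $\alpha\le1$, then $\sum_j\|h_j\|^2\le n$. The quantity to be bounded is $\sum_j\langle\sigma,h_j\rangle^2$.

### A.1 General Domains

Let $\mathcal G$ consist of the vectors $h\mathbf 1_H$, where $h$ is a unit and $H$ is a halfspace. For a nonnegative vector $F$, let
$$Z_F=\sup\{|\langle\sigma,g\rangle|:\ g\in\mathcal G,\ \|g\|\le1,\ g\le F\}.$$

**Lemma 5 (Units under an Envelope).** *For all $t\ge0$, we have $\mathbb P\big[Z_F^2>C(d\log(2+\|F\|)+t)\big]\le2e^{-t}$.*

*Proof.* The subgraph of $g\in\mathcal G$ is the union of a fixed set with an intersection of two halfspaces of $\mathbb R^{d+1}$. Hence the VC-subgraph index is $O(d)$. By (F1) and Dudley's bound,
$$\mathbb EZ_F\le C\int_0^1\sqrt{d\log(2+\|F\|/\epsilon)}\,d\epsilon\le C\sqrt{d\log(2+\|F\|)}.$$
The tail bound follows because $Z_F$ is convex and $1$-Lipschitz in $\sigma$. ∎

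**Lemma 6 (Containers).** *Let $\mathcal I$ be a family of subsets of $\{1,\dots,n\}$, and let $A\ge1$. Suppose that every $\varphi$ of width $p$ with $\alpha\le1$ admits sets $I_j\in\mathcal I$ and numbers $M_j$ such that $h_j\le M_j\mathbf 1_{I_j}$ and $\sum_jM_j^2|I_j|\le An$. Then*
$$\mathbb ES^2\le Cn\big(d\log(2+A)+\log|\mathcal I|\big).$$

*Proof.* Discard units that vanish on all the points. Put $c_j^2=\|h_j\|^2+M_j^2|I_j|/A$, so that $\sum_jc_j^2\le2n$. For nonempty $I$, let $F_I=\sqrt{A/|I|}\,\mathbf 1_I$, which has norm $\sqrt A$.

The vector $h_j/c_j$ has norm at most one and lies below $F_{I_j}$. Therefore $S^2\le2n\max_IZ_{F_I}^2$. Apply Lemma 5 and a union bound. ∎

Take $\mathcal I$ to contain only the full set, and let $M_j=\max_ih_j(x_i)$. Then $A=p$ is admissible, which gives $\mathbb ES^2\le Cnd\log p$. If $d=1$, each unit is largest at one of the two extreme points, so $A=2$ is admissible.

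For the bound in terms of $n/d$, Sauer's lemma shows that units have at most $(en/d)^{Cd}$ different supports. Units with a given support lie in a subspace of dimension at most $d+1$. Thus $S^2\le n\max_\Pi\|\Pi\sigma\|^2$, where $\Pi$ ranges over the orthogonal projections onto these subspaces. Concentration and a union bound give $\mathbb ES^2\le Cnd\log(en/d)$.

This proves the first claim of Theorem 1 for $d=1$ and $d\ge4$.

### A.2 The Cube

The bounds $d\log p$ and $d\log(en/d)$ hold in every dimension, so it remains to prove $\mathbb ES^2\le Cnd\log(ed)$.

A nonzero unit on $[0,1]^d$ attains its maximum $M$ at a vertex $v$, and can be written
$$h=M(1-D)_+,\qquad D(x)=\sum_iw_i|x_i-v_i|,\qquad w_i\ge0.$$
Round $\min\{w_i,4d\}$ down to a multiple $\tilde w_i$ of $1/(4d^2)$. The container $\{x:\sum_i\tilde w_i|x_i-v_i|\le1\}$ includes the support of $h$. There are at most $2^d(16d^3+1)^d$ such containers.

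Fix $x$ in the cube. Form $x'$ by moving each coordinate that is within $1/(4d)$ of $0$ or $1$ to that endpoint. Suppose that $x$ lies in the container of $h$. If $w_i\ge4d$, then $x_i'=v_i$. For every other $i$, the distance to $v_i$ grows by a factor of at most $(1-\frac1{4d})^{-1}$. Hence
$$D(x')\le\frac{1+1/(4d)}{1-1/(4d)}.$$
Now set the coordinate that contributes most to $D(x')$ equal to $v_i$. This multiplies $D$ by at most $1-1/d$. The resulting point has $D\le1-1/(2d)$, so $h\ge M/(2d)$ there.

That point is one of the $2d$ points obtained by setting a coordinate of $x'$ to $0$ or $1$. This list depends only on $x$. Summing the constraint $\|\varphi\|^2\le1$ over the list gives
$$\sum_jM_j^2\,\mathbf 1[x\text{ lies in the container of }h_j]\le(2d)^3.$$
Lemma 6 with $A=(2d)^3$ completes the proof. ∎

### A.3 Dimensions Two and Three

It suffices to treat $d=3$. We impose $\|\varphi\|\le1$ only at the given points, which can only increase $S$.

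We may assume general position. To see this, fix a nearly optimal $\varphi$ for each of the finitely many $\sigma$, and then perturb the points and rescale. Similarly, we may assume that the affine part of each unit takes distinct values at the points.

Put
$$q=\min\{p^2,n\},\qquad L=\lceil\log_2q\rceil+2,\qquad m_l=\lfloor2^{l-1}n/q\rfloor\quad(0\le l\le L).$$
Then $m_1\ge1$, $n\le m_L\le4n$ and $m_l\le2(m_{l-1}+1)$. Also $m_0=0$ if $q=n$, and $m_0\le n/p^2$ otherwise.

We will find a set $J$ of at least $n/2$ points such that
$$\mathbb E\sup_\varphi\sum_j\langle\sigma,h_j\mathbf 1_J\rangle^2\le Cn\log L.\tag{2}$$
The argument can then be repeated on the complement of $J$. By the triangle inequality,
$$(\mathbb ES^2)^{1/2}\le\sum_{k\ge0}(Cn2^{-k}\log L)^{1/2},$$
which proves the claim because $\log L\le CU$.

*Choice of $J$.* Apply (F2) with each $m_l$, for $1\le l\le L$. The sizes of all the resulting subsets add up to at most $CLn$. Hence the set $J$ of points that lie in at most $2CL$ of them has size at least $n/2$.

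For $x\in J$, let $B_l(x)$ be the union of the subsets of level $l$ that contain $x$. Then $|B_l(x)|\le CLm_l$. By (F3), choose $R_l\subset J$ that meets every halfspace containing at least $m_l/(2L^2)$ points of $J$. Since $n/m_l\le2q$, we can take $|R_l|\le CL^3n/m_l$.

*Splitting a unit.* Given a nonzero unit $h$, let $H_l$ consist of the $\min\{m_l,n\}$ points where its affine part is largest. Each $H_l$ is cut out by a halfspace. A point outside $H_{l-1}$ has rank at least $m_l/2$, so
$$h\le\|h\|\sqrt{2/m_l}\quad\text{outside }H_{l-1}.\tag{3}$$
Let $l\ge1$ be the first level for which
$$\|h\mathbf 1_{J\cap H_l\setminus H_{l-1}}\|^2>\|h\|^2/L^2.\tag{4}$$
Split $h\mathbf 1_J$ into its *head* $h\mathbf 1_{J\cap H_{l-1}}$ and its *tail* $h\mathbf 1_{J\setminus H_{l-1}}$. If no level satisfies (4), all of $h\mathbf 1_J$ is the head. Both parts belong to the class $\mathcal G$ for the point set $J$.

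*Heads.* The head $g_j$ of $h_j$ satisfies $g_j\le1$ and $\|g_j\|^2\le m_0+\|h_j\|^2/L$. Put $c_j^2=\|g_j\|^2$ if $q=n$, and $c_j^2=\|g_j\|^2+n/p^2$ otherwise. Since $L\le Cp$, we have $\sum_jc_j^2\le Cn/L$.

For each nonzero head, $g_j/c_j$ lies below the constant vector $F=\sqrt{q/n}$, whose norm is at most $\sqrt q$. By Lemma 5, the expected contribution of the heads is at most $(Cn/L)\,\mathbb EZ_F^2\le Cn$.

*Tails.* By (3) and (4), $|J\cap H_l|\ge m_l/(2L^2)$. Hence $H_l$ contains a point $x\in R_l$, and we assign $h$ to the class $(l,x)$.

For $k\ge l$, the set $H_k$ contains $x$ and lies in one subset of level $k$. Therefore $H_k\subset B_k(x)$. By (3), the tail divided by $\|h\|$ lies below
$$F_{l,x}=\sum_{k=l}^L\sqrt{2/m_k}\;\mathbf 1_{B_k(x)},\qquad\text{where }\|F_{l,x}\|\le CL^{3/2}.$$
By (4) and the constraint $\|\varphi\|\le1$, the units in the class $(l,x)$ satisfy
$$\sum_j\|h_j\|^2\le L^2\sum_j\|h_j\mathbf 1_{B_l(x)}\|^2\le L^2|B_l(x)|\le CL^3m_l.$$
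For any $T>0$, the tails therefore contribute at most
$$nT+\sum_{l=1}^L\sum_{x\in R_l}CL^3m_l\,\big(Z_{F_{l,x}}^2-T\big)_+.$$
The coefficients in the double sum add up to at most $CL^7n$. Take $T=C\log L$ with $C$ large. Lemma 5 then gives $\mathbb E(Z_{F_{l,x}}^2-T)_+\le L^{-7}$. This proves (2) and completes the proof of Theorem 1. ∎

### A.4 Proof of Theorem 2

Let $S_y$ be the quantity $S$ for the training inputs with label $y$. For networks with $r\le\rho$, Cauchy–Schwarz gives
$$\sum_i\sigma_if_{y_i}(x_i)\le\rho\Big(\sum_yS_y^2\Big)^{1/2}.$$
By Theorem 1, the right side has expectation at most $C\rho\sqrt{nU}$.

The loss $\ell$ is $e$-Lipschitz with values in $[0,1]$. By symmetrization, contraction and McDiarmid's inequality, with probability at least $1-\beta'$ all these networks satisfy
$$\operatorname{gap}(f)\le C\rho\sqrt{U/n}+\sqrt{\log(1/\beta')/(2n)}.$$
Apply this with $\rho=2^j/e$ and $\beta'=2^{-j}\beta$ for all $j\ge1$. For a given $r>1/e$, use the first $j$ with $r\le2^j/e$. The additional term $\sqrt{j/n}$ is at most $Cr/\sqrt n$. If $r\le1/e$, the loss is identically one and the gap is zero. The proof for the cube is the same. ∎

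## B From Random Signs to Fitted Networks

In this appendix and the next, $U$ stands for $U_\square$ when the domain is the cube.

We first dispose of the case in which $U$ is bounded by an absolute constant. Let $Y=1$ and let $X$ be uniform on $\{0,e_1\}$. Use whichever of the units $(x_1)_+$ and $(1-x_1)_+$ equals one at the more frequent point, and call its frequency $\hat\pi$. With $\lambda=1/2$, we have $r\le1$, and the gap is at least $(1-\log2)(\hat\pi-\frac12)$. This exceeds $c/\sqrt n$ with probability at least $c$.

From now on, $U$ exceeds a large absolute constant.

**Lemma 7 (Ridge Fitting Attains the Complexity).** *Let $x_1,\dots,x_N\in\mathcal X$ be distinct, with $N\le n$. Suppose that for each $s\in\{\pm1\}^N$ there is a feature map $\varphi_s$ of width $p-1$, with $\alpha(\varphi_s)\le1$, whose Gram matrix $K_s$ on these points satisfies*
$$\mathbb E_s\,s^TK_ss\ge cUN,\qquad\|K_s\|_{\rm op}\le C\sqrt{UN},\tag{5}$$
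*where $s$ is uniform. Then the conclusion of Theorem 3 holds on $\mathcal X$.*

*Proof.* The idea is to adapt the features both to a fixed signal, which steers the ridge solution, and to the sampling noise. Put $a_N=\sqrt{U/N}$ and $a_n=\sqrt{U/n}$. Since $s^TK_ss\le N^2$, we have $a_n\le a_N\le C$.

*The distribution.* Write the labels as $\pm1$, and draw independent uniform signs $y_1,\dots,y_N$. Let $X$ be uniform on the $N$ points. At $x_i$, let the label be $y_i$ with probability $1/2$ and a fair coin otherwise. We prove the claim with probability at least $c$ over $y$, the sample and some auxiliary coins. By averaging, it then holds for some fixed $y$.

*The features.* Let $\zeta_i$ be the sum of the coin labels observed at $x_i$. Let $\epsilon_i$ be its sign, with ties broken by a fair coin. Independently for each $i$, let $s_i$ be $y_i$ or $\epsilon_i$ with equal probability. Put $\varphi=\varphi_s$ and
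$$\delta_i=(\hat P-P)[Y\mathbf 1_{X=x_i}],\qquad\mu=\frac1{2N}\sum_iy_i\varphi(x_i),\qquad\Delta=\sum_i\delta_i\varphi(x_i).$$
Thus $\hat P[Y\varphi]=\mu+\Delta$.

Flipping $y_i$, $\epsilon_i$ and all the labels at $x_i$ preserves the joint law. Hence $s$ is uniform, and it is independent of the inputs and of $(s_iy_i,s_i\delta_i)_{i\le N}$.

We have $\mathbb Ey_i\delta_i=0$. For $i\ne j$, the variables $s_iy_i$ and $s_j\delta_j$ are independent, with means $1/2$ and $\mathbb E|\zeta_j|/(2n)$. Since $\mathbb E\zeta_j^2=n/(2N)\ge1/2$, we have $\mathbb E\zeta_j^4\le5(\mathbb E\zeta_j^2)^2$. Hölder's inequality then gives $\mathbb E|\zeta_j|\ge c\sqrt{n/N}$. Therefore
$$\mathbb E\langle\mu,\Delta\rangle\ge\frac c{N\sqrt{nN}}\,\mathbb E\big[s^TK_ss-\operatorname{tr}K_s\big]\ge c\,a_Na_n.$$

Bound $\|\mu\|$ and $\|\Delta\|$ by their suprema over all feature maps of width $p$ with $\alpha\le1$. By Theorem 1, symmetrization and the Kahane–Khintchine inequality, their $L^4$ norms are at most $Ca_N$ and $Ca_n$. The Paley–Zygmund inequality now shows that $\langle\mu,\Delta\rangle\ge ca_Na_n$ with probability at least $c$.

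Let $\hat\Sigma=\hat P[\varphi\varphi^T]$. Since $s$ is independent of the inputs, $\mathbb E\|\hat\Sigma-P[\varphi\varphi^T]\|_F^2\le1/n$. Also $\|P[\varphi\varphi^T]\|_{\rm op}=\|K_s\|_{\rm op}/N\le Ca_N$. By Markov's inequality with large constants, the following hold together with probability at least $c$:
$$\begin{gathered}\langle\mu,\Delta\rangle\ge ca_Na_n,\qquad\|\mu\|+\|\hat\Sigma\|_{\rm op}\le Ca_N,\qquad\|\Delta\|\le Ca_n,\\ |\hat PY|\le C/\sqrt N,\qquad|(\hat P-P)Y|+\|(\hat P-P)\varphi\|\le C/\sqrt n.\end{gathered}\tag{6}$$

*The ridge solution.* Let $\eta$ be a small absolute constant, to be fixed last, and assume $U\ge\eta^{-2}$. The constants below do not depend on $\eta$. Append a constant unit of height $B=\eta^{-2}$ to $\varphi$, and take $\lambda=a_N/\eta$. The CEN is $f_\pm=(u\pm g)/2$, where
$$u=u_0+\langle w',\varphi\rangle,\qquad g=g_0+\langle w,\varphi\rangle$$
are the ridge fits of $1$ and of $Y$.

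Comparing $u$ with the constant function $1$ gives $\hat P(1-u)^2+\lambda\|w'\|^2\le\lambda/B^2$. Hence $\|w'\|\le\eta^2$ and $|u_0-1|\le C\eta$.

For $g$, put $\bar\varphi=\hat P\varphi$ and $\vartheta=(1+\lambda/B^2)^{-1}$. The normal equations are
$$g_0=\vartheta\big(\hat PY-\langle w,\bar\varphi\rangle\big),\qquad\big(\lambda I+\hat\Sigma-\vartheta\bar\varphi\bar\varphi^T\big)w=\mu+\Delta-\vartheta(\hat PY)\bar\varphi.$$
By (6), $0\preceq\hat\Sigma-\vartheta\bar\varphi\bar\varphi^T\preceq C\eta\lambda I$ and $|\hat PY|\le C\eta a_N$. It follows that
$$\|w\|+|g_0|\le C\eta,\qquad\|w-(\mu+\Delta)/\lambda\|\le C\eta^2.$$
In particular, $\langle w,\Delta\rangle\ge(c\eta-C\eta^2)a_n$ and $r\le C/\eta$.

*The gap.* Write
$$z=2f_Y-1=(u_0-1)+g_0Y+\langle w'+Yw,\varphi\rangle.$$
All four coefficients have size at most $C\eta$. For small $\eta$ no clipping occurs, so
$$\ell(f_Y)=\log2-z+\chi(z),\qquad\chi(z)=z-\log(1+z).$$
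The function $\chi$ is $C\eta$-Lipschitz on the range of $z$. Consider all functions $z$ of the displayed form, with coefficients of size at most $C\eta$ and any $\varphi$ of width $p$ with $\alpha\le1$. By contraction and Theorem 1, the expected supremum of $|(\hat P-P)\chi(z)|$ over this class is at most $C\eta^2a_n$. By Markov's inequality, we may add this bound to (6). Then
$$\operatorname{gap}(f)\ge\langle w,\Delta\rangle-C\eta/\sqrt n-C\eta^2a_n\ge(c\eta-C\eta^2)\,a_n.$$
Fix $\eta$ small enough that the right side is at least $c\eta a_n/2$. ∎

## C Constructions

It remains to verify (5) in each case of Theorem 3. We use the identity $s^TK_ss=\sum_j\langle s,h_j\rangle^2$.

### C.1 The Parabola

Let $d\in\{2,3\}$. Put $L=16^k$ and $N=2^{4L}$, where $k$ is the largest integer for which $N\le\min\{p,n\}$. Since $U$ is large, $k\asymp U$. Let $\mathcal X=\{(t,t^2):1\le t\le N\}$, with a zero coordinate appended if $d=3$.

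For a dyadic interval $I$ of integers with midpoint $t_I$, the function
$$h_I(t)=\big(1-4(t-t_I)^2/|I|^2\big)_+$$
is a unit on $\mathcal X$. It is at most one, vanishes outside $I$, and is at least $3/4$ on the middle half of $I$. Call $I$ *good* if $2^L<|I|\le2^{2L}$ and $|\langle s,h_I\rangle|\ge\sqrt{k|I|}/8$.

Fix $t$, and expose the signs in the dyadic intervals containing $t$, in increasing order of length. Let $I$ be one of the $L$ intervals whose length is in the allowed range. Divide its newly exposed half into $k$ groups, each containing at least $|I|/(8k)$ points of the middle half.

By the Paley–Zygmund inequality and symmetry, each group contributes at least $\frac38\sqrt{|I|/(8k)}$ to $\langle s,h_I\rangle$ with probability at least $3/32$. The new half therefore contributes at least $\sqrt{k|I|}/8$, with any prescribed sign, with probability at least $16^{-k}=1/L$. Prescribe the sign of the old half's contribution. This shows that $I$ is good with conditional probability at least $1/L$. Hence $t$ lies in a good interval with probability at least $1-(1-1/L)^L\ge1/2$.

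Let $\varphi_s$ consist of the units of the maximal good intervals. These intervals are disjoint, so $\alpha\le1$ and $\|K_s\|_{\rm op}\le2^{2L}=\sqrt N$. There are at most $N/2\le p-1$ of them. Finally, $\mathbb E\,s^TK_ss\ge kN/128$. ∎

### C.2 The Butterfly

Let $d\ge4$ and $D=\lfloor d/4\rfloor$. Let $L\ge1$ be the largest integer with $2^L\le p-1$ and $N:=DL2^L\le n$. Then $DL\asymp U$.

*The points.* The butterfly graph has vertices $(t,z)$, with $0\le t\le L$ and $z\in\{0,1\}^L$. Step $t$ of a path may change only bit $t$. Thus the path from input $a$ to output $b$ visits the vertices $(t,\,b_1\cdots b_t\,a_{t+1}\cdots a_L)$.

Read $b$ as an integer with its first bit most significant, and $a$ as an integer with its last bit most significant. The paths through a given vertex are then those with $a\in[a^-,a^+]$ and $b\in[b^-,b^+]$, for two intervals determined by the vertex. With $R=32$, represent that vertex by
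$$x=(R^{a^-},R^{-a^+},R^{b^-},R^{-b^+})\in\mathbb R^4.$$
The linear form
$$\omega_{a,b}(x)=\tfrac1R\big(R^{-a}x_1+R^ax_2+R^{-b}x_3+R^bx_4\big)$$
lies in $[0,1/8]$ at the vertices of the path from $a$ to $b$, and is at least $1$ at all other vertices.

Let $\mathcal X$ consist of $D$ copies of the layers $1,\dots,L$. Each copy occupies its own block of four coordinates and is zero in the others.

*The routing.* Give the inputs independent uniform types $\kappa_a\in\{\pm1\}$, shared by all the copies. In each copy, route one path from every input as follows. A switch at step $t$ joins two vertices of layer $t-1$ that differ only in bit $t$ to the corresponding two vertices of layer $t$. If the incoming types differ and the signs $s$ of the outgoing vertices also differ, send each path to the vertex whose sign equals its type. Otherwise send both paths straight on. The resulting paths partition the vertices.

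The type arriving at $(t-1,z)$ depends only on types and signs in layers before $t$, at vertices that agree with $z$ in bits $t,\dots,L$. The two types entering a switch are therefore independent of each other and of the outgoing signs. They are uniform, because the rule is unchanged when all types and signs are flipped.

Consider the sum of type times sign over the two outgoing vertices. With probability $1/4$, the types differ and the signs differ, and this sum is $2$. If the types differ and the signs agree, it is $0$. If the types agree, it has mean zero. The expected gain is thus $1/4$ per vertex.

*The features.* Let $b(a,i)$ be the output reached from $a$ in copy $i$, and let $x^{(i)}$ be the $i$th block of coordinates. Define
$$h_a(x)=\Big(1-\sum_{i=1}^D\omega_{a,b(a,i)}(x^{(i)})\Big)_+.$$
These $2^L$ units have disjoint supports of size $DL$ in $\mathcal X$, on which their values lie in $[7/8,1]$. Hence $\alpha\le1$ and $\|K_s\|_{\rm op}\le DL\le C\sqrt{UN}$.

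Moreover, $\mathbb E\sum_a\kappa_a\langle s,h_a\rangle\ge N/4-N/8$. By Cauchy–Schwarz,
$$\mathbb E\sum_a\langle s,h_a\rangle^2\ge\frac{(N/8)^2}{2^L}=\frac{DLN}{64}.$$
Fix types for which this inequality holds in expectation over $s$ alone. ∎

### C.3 The Cube

If $p=3$, then $U\asymp d$. Take the $N=d$ points $e_1,\dots,e_d$ and the single unit $(1-\sum_{i:s_i=-1}x_i)_+$. Then $\alpha=1$, $\|K_s\|_{\rm op}\le d$ and $\mathbb E\,s^TK_ss\ge d^2/4$, so (5) holds.

Now let $p=\infty$ and $n\ge2^d$. We may assume that $d$ is large, so $U\asymp d\log d$. After an affine change of variables, the domain is $[-1,1]^d$. Use its $N=2^d$ vertices as the points. Below, norms and inner products of functions refer to the uniform probability measure on the vertices, and $vx$ denotes the coordinatewise product.

*Many separated units.* For $w\in[1,1+d^{-1/4}]^d$, let
$$E_w(x)=\prod_i\frac{e^{w_ix_i}}{\sqrt{\cosh2w_i}},$$
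which has norm one. Since $|w^Tx|\le2d$, some slab $t\le w^Tx\le t+1$ carries at least $1/(4d)$ of the mass of $E_w^2$.

Put $\xi=w^Tx-t$. The function $E_we^{-\xi}(1+\xi)_+$ is a unit, because $E_we^{-\xi}$ is constant. It is at most $E_w$ everywhere and at least $E_w/2$ on the slab. Normalizing it gives a unit $h_w$ with
$$\|h_w\|=1,\qquad h_w\le4\sqrt d\,E_w.$$
By the strong convexity of $\log\cosh$ on $[2,4]$,
$$\langle h_w,h_{w'}\rangle\le16d\prod_i\frac{\cosh(w_i+w_i')}{\sqrt{\cosh2w_i\cosh2w_i'}}\le16d\,e^{-c\|w-w'\|^2}.$$

Let $\mathcal W$ be a maximal $d^{1/8}$-separated set of such vectors $w$. A volume comparison gives $|\mathcal W|\ge(cd^{1/8})^d$. Discarding elements if necessary, assume also that $\log|\mathcal W|\le d^2$. For large $d$, the units $h_w$ with $w\in\mathcal W$ have mutual distances at least one.

These units share an envelope. We have $h_w\le A\psi$, where
$$A=4\sqrt d\,e^{d^{3/4}}=e^{o(d)},\qquad\psi(x)=\prod_i\psi_1(x_i),\qquad\psi_1(\pm1)=\frac{e^{\pm1}}{\sqrt{\cosh2}}.$$
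Note that $\max\psi_1<\sqrt2$ and $(\mathbb E\psi_1)^2=\cosh^21/\cosh2<0.64<2^{-1/2}$.

*Selection.* For each vertex $v$, put
$$Z_{v,w}=N^{-1/2}\sum_xs_xh_w(vx),\qquad\pi_v(w)=\frac{\exp(d^2Z_{v,w})}{\sum_{w'\in\mathcal W}\exp(d^2Z_{v,w'})}.$$
The coefficients of $Z_{v,w}$ are at most $A(\max\psi_1/\sqrt2)^d\le e^{-cd}$. By (F4), $\mathbb E\max_wZ_{v,w}\ge c\sqrt{d\log d}$. The entropy of $\pi_v$ is at most $d^2$, so $\sum_w\pi_v(w)Z_{v,w}\ge\max_wZ_{v,w}-1$. By Jensen's inequality,
$$\mathbb E\sum_w\pi_v(w)Z_{v,w}^2\ge c\,d\log d.\tag{7}$$

*Balance.* For each vertex $x$, let
$$\Lambda(x)=\frac1N\sum_{v,w}\pi_v(w)h_w(vx)^2.$$
The mean of $\pi_v(w)$ does not depend on $v$, so $\mathbb E\Lambda(x)=1$. Treating the signs as real variables, we have $|\partial\pi_v(w)/\partial s_y|\le d^2\pi_v(w)N^{-1/2}A\psi(vy)$. Hence, uniformly in $s$,
$$\Big|\frac{\partial\Lambda(x)}{\partial s_y}\Big|\le d^2A^3N^{-1/2}\,\mathbb E_v\big[\psi(vx)^2\psi(vy)\big].$$

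As a function of $y$, the last expectation is a product over the coordinates. Each factor is a convex combination, with weights $\psi_1(\pm1)^2/2$, of the two distinct norm-one functions $\psi_1(y_i)$ and $\psi_1(-y_i)$. The norm of each factor is therefore an absolute constant $\gamma<1$.

The squares of the derivative bounds thus sum to $d^4A^6\gamma^{2d}\le e^{-cd}$. By McDiarmid's inequality and a union bound, $\max_x\Lambda(x)\le2$ except with probability at most $N\exp(-e^{cd})$.

*The features.* If $\max_x\Lambda(x)\le2$, let $\varphi_s$ consist of the units
$$x\mapsto\sqrt{\pi_v(w)/(2N)}\;h_w(vx),$$
over all $v$ and $w$. Otherwise let $\varphi_s=0$. Then $\|\varphi_s\|\le1$ at the vertices, and by convexity on the whole cube.

In the first case, $s^TK_ss=\frac12\sum_{v,w}\pi_v(w)Z_{v,w}^2$. Since $Z_{v,w}^2\le N$, the exceptional event has a negligible effect on the expectation. So (7) gives $\mathbb E\,s^TK_ss\ge cNd\log d$.

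Finally, $K_s$ is symmetric with nonnegative entries, and for large $d$ its row sums are at most
$$A^2N(\mathbb E\psi)^2\le A^2N\,(0.64)^d\le\sqrt N.$$
Hence $\|K_s\|_{\rm op}\le\sqrt N$. This verifies (5) and completes the proof of Theorem 3. ∎
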